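# Validation without a spatial weights matrix: a sharp threshold for sparse regression with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when held-out data can be used to choose among sparse regression fits if the spatial dependence, and even the locations, are unknown. The covariates are Gaussian with well conditioned covariances. They fall into known independent groups, each sharing an unknown spatial covariance. The errors may be any vector independent of the covariates. The answer changes where the group size crosses the size of the training sample. Let a fixed fraction, at most one half, of the $n$ observations be held out. If every group exceeds the training size by a fixed factor, an instrumental variables form of validation chooses among $m$ sufficiently sparse fits within a constant factor of the best loss. Its remainder has order $\log m/n$, as under independent sampling. The factor can be taken arbitrarily close to one for a single group of $p\gg n$ covariates. If every group is smaller than the training size by a fixed factor, the best possible remainder for $k$-sparse black-box fits has order $k\log p/n$, for $k$ up to about $\min(n,p)^{1/2}$. We apply the positive result to choosing the penalty, spatial parameter and weights matrix of the generalized moments LASSO.

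## 1 Introduction

Cai, Bhattacharjee, Calantone and Maiti (2019) study variable selection with spatially autoregressive errors. In their simulations the cross-validated LASSO selects many irrelevant covariates under mild positive autocorrelation, and larger samples do not help. Their remedy, the generalized moments LASSO (GMLASSO), filters the data using a known weights matrix. Its theory is for a deterministic penalty, while its implementation relies on cross-validation.

This leaves the analyst in a circle. Validation is the natural way to compare penalties, filters and weights matrices. Yet the usual ways of making validation reliable, such as spatial blocks, buffers and filters, require knowing which observations are related. The same authors point out that weights matrices can be mismeasured, with serious consequences. We therefore ask whether fitted models can be validated with no such knowledge.

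We answer this for Gaussian covariates with well conditioned covariances, divided into known independent groups. The covariates in a group share one unknown spatial covariance matrix. A single group gives the separable model, and $p$ groups let each covariate have its own spatial structure. The errors are unrestricted apart from being independent of the covariates. Arbitrary rules produce $m$ candidates from $n_1$ training observations, each with at most $k$ non-zero coefficients. The other $n_2\le n_1$ observations are held out.

1. **Groups larger than $(1+\delta)n_1$.** We project the validation covariates of each group onto the null space of its training covariates. The result is an exactly valid instrument. Comparing candidates through this instrument gives an oracle inequality with remainder of order $\log m/n_2$, provided $k$ and $m$ are not too large (Theorem 2). The method uses no locations, weights matrix or tuning constant.

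2. **Groups smaller than $(1-\delta)n_1$.** No method that treats the candidates as black boxes can do this. Even with two candidates, one of them exactly correct, a loss of order $k\log p/n$ is unavoidable in the worst case, for $k$ up to about $\min(n,p)^{1/2}$ (Theorem 1). This is the order of the error in estimating a $k$-sparse vector with no candidates at all.

Many covariates with a common spatial structure are thus what makes validation possible. For a single group, the dividing line is $p=n_1$.

Section 2 reviews related work, and Section 3 gives the model and the method. Sections 4 and 5 treat small and large groups. Section 6 returns to the spatial error model, and Section 7 concludes. Proofs are in the Appendix.

## 2 Literature

For independent observations, Chetverikov, Liao and Chernozhukov (2021) show that the cross-validated LASSO has a nearly optimal rate. The benchmark remainder $\log m/n$ for choosing among $m$ fits is classical (Tsybakov, 2003). For dependent errors, Cai et al. (2019) and Nobari and Gibberd (2024) analyze the LASSO after a parametric filter. The former estimate it by the method of Kelejian and Prucha (1999).

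It has long been known that correlated errors mislead cross-validation; see Opsomer, Wang and Yang (2001). Roberts et al. (2017) describe how structured predictors absorb structure in the residuals, and they recommend blocking. A recent preprint (arXiv:2612.07170) studies the geometry of such folds from a minimax viewpoint. These approaches need locations. Rabinowicz and Rosset (2022) correct the bias of cross-validation for predictors linear in the response, using a specified covariance.

The closest results concern ridge regression with dependent rows. Atanasov, Zavatone-Veth and Pehlevan (2024) use the separable Gaussian design. They correct generalized cross-validation when errors and covariates have the same correlation, and find an obstruction when the two differ. Luo, Li and Sur (2024) give a correction for right-rotationally invariant designs. We allow arbitrary sparse fitting rules and errors unrelated in structure to the covariates. We know of no earlier oracle inequality with the independent-sampling remainder in this setting, and no earlier threshold for its existence.

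Several ingredients are borrowed. Drawing randomness from the design, and recentering to obtain an instrument, follow Candès et al. (2018) and Borusyak and Hull (2023). Huang and Janson (2020) remove unknown Gaussian design parameters by conditioning. Allen and Tibshirani (2012) exploit the two-way covariance of a data matrix. Selection by a min-max of pairwise comparisons appears in Audibert and Catoni (2011) and Lecué and Lerasle (2020). One step of our lower bound is a second moment calculation of the kind used by Ingster, Tsybakov and Verzelen (2010).

## 3 An instrumented validation rule

Consider
$$Y=X\beta+u,\qquad X=[X_1,\dots,X_L],$$
where $X$ is $n\times p$ and the known group $X_g$ has $d_g$ columns. The vector $\beta$ is arbitrary. The observations are split into fixed sets $T$ (training) and $V$ (validation), of sizes $n_1\ge n_2$. Subscripts $T$ and $V$ select rows.

**Assumption 1.** $X_g=A_g^{1/2}G_g\Sigma_g^{1/2}$, where all entries of $G_1,\dots,G_L$ are independent $N(0,1)$. The eigenvalues of each $A_g$ lie in $[1/\nu,\nu]$, and those of each $\Sigma_g$ lie in $[1,\chi]$.

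The $n\times n$ matrix $A_g$ is the spatial covariance of group $g$, and $\Sigma_g$ is the covariance among its members. Both are unknown. No stationarity, sparsity or decay with distance is required. Gaussian spatial autoregressions satisfy the condition on $A_g$ under the usual bounded row and column sum conditions.

**Assumption 2.** The vector $u$ is independent of $X$.

The errors may be heteroscedastic, strongly dependent, or contain an omitted spatial trend. We write $\sigma^2=\|u_V\|^2/n_2$ for their realized size.

**Assumption 3.** The candidates $b_1,\dots,b_m\in\mathbb R^p$, $m\ge2$, are functions of $(X_T,Y_T)$ and of randomness independent of $(X,u)$. Each has at most $k$ non-zero entries, where $1\le k\le p$.

A *selector* observes $(X,Y,b_1,\dots,b_m)$ and returns one candidate. It is not told the rules that produced them. With $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_L)$, the loss is
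$$R(b)=(b-\beta)'\Sigma(b-\beta).$$
If every $A_g$ has trace $n$, this is the mean squared prediction error on an independent copy of the design.

Ordinary validation minimizes $\|Y_V-X_Vb_j\|^2$. It thus compares $b_i$ with $b_j$ through
$$(b_j-b_i)'X_V'(2Y_V-X_Vb_i-X_Vb_j).$$
Under dependence, $X_V(b_j-b_i)$ is correlated with $u_V$, because the candidates were fitted on related observations. This is an endogeneity problem, and we treat it with an instrument.

Suppose $d_g>n_1$ for all $g$. Define
$$P_g=I-X_{T,g}'(X_{T,g}X_{T,g}')^{-1}X_{T,g},\qquad P=\operatorname{diag}(P_1,\dots,P_L),\qquad Z=X_VP.$$
*Instrumented validation* returns $\hat b=b_{\hat\imath}$, where
$$\Delta_{ij}=\frac1{n_2}(b_j-b_i)'Z'(2Y_V-X_Vb_i-X_Vb_j),\qquad \hat\imath\in\arg\min_i\max_j\Delta_{ij}.\tag{3.1}$$
Replacing $Z$ by $X_V$ in (3.1) gives ordinary validation.

Let $\mathcal F$ be generated by $X_T$, the whole vector $u$, and the randomness of the rules.

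**Lemma 1.** *Under Assumptions 1–3, $X_V=W+\Xi$, where $W_g=B_gX_{T,g}$ for deterministic matrices $B_g$, and $\Xi$ is independent of $\mathcal F$. The blocks $\Xi_g$ are independent. Each is distributed as $D_g^{1/2}G\Sigma_g^{1/2}$, with $G$ standard Gaussian and the eigenvalues of $D_g$ in $[1/\nu,\nu]$. If all $d_g>n_1$, then $Z=\Xi P$, so $E(Z\mid\mathcal F)=0$.*

The matrix $W$ is the part of the validation design that can be predicted from the training design. The projection removes it exactly, whatever the $B_g$ are.

Throughout, $\delta\in(0,1/2)$ is fixed. Positive constants $c,C$ depend only on $(\nu,\chi,\delta)$ unless stated otherwise. For $\alpha\in(0,1)$, put
$$H=k\log(ep/k),\qquad \ell=\log(2m/\alpha).$$

## 4 Validation with small groups

We begin with the guarantee that ordinary validation retains for any group sizes.

**Proposition 1.** *Under Assumptions 1–3, if $H+\ell\le cn_2$, ordinary validation returns $\tilde b$ such that, with probability at least $1-\alpha$,*
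$$R(\tilde b)\le C\min_jR(b_j)+C\sigma^2(H+\ell)/n_2 .$$

This bound would also hold for sparse candidates fitted on the validation data themselves. It shows no benefit from holding data out. The next theorem says that for small groups it cannot be improved.

**Theorem 1.** *Let $n,p\to\infty$ with*
$$\max_gd_g\le(1-\delta)n_1,\qquad k\le p^{1/2-\delta},\qquad k\log^2p=o(\sqrt n).$$
*For every estimator $\hat\beta=\hat\beta(X,Y,b_1,b_2)$, possibly randomized, there are a model and two fitting rules satisfying Assumptions 1–3, with $\Sigma=I$ and $\nu=16$, for which:*

*(a) $u\sim N(0,\Omega)$, with the eigenvalues of $\Omega$ in $[1/16,16]$;*

*(b) one of $b_1,b_2$ equals $\beta$;*

*(c) $P\{R(\hat\beta)\ge ck\log p/n\}\ge 1/2-o(1)$.*

The theorem covers every selector, and also every method that combines or refits the candidates. It includes the separable model with $p\le(1-\delta)n_1$. It also includes the model in which each covariate has its own spatial covariance, even when $p\gg n$.

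When $d_g<n_1$, the product $B_gX_{T,g}$ can be any matrix as $B_g$ varies. The analyst then cannot separate $W$ from $\Xi$. We construct a rule whose accidental agreement with the validation data, obtained through $W$, has asymptotically the same law as the agreement produced by a true signal. The rule is allowed to depend on the covariances. The theorem therefore concerns methods that must work for all rules, and does not exclude methods tailored to one known algorithm.

## 5 Validation with large groups

### 5.1 Oracle inequality

**Theorem 2.** *Suppose Assumptions 1–3 hold and $d=\min_gd_g\ge(1+\delta)n_1$. Put*
$$\eta=\sqrt{\frac{H+\ell}{d}}+\frac{\sqrt{\ell(n_2+H)}}{n_2}.$$
*If $C\eta\le\epsilon\le1$, then with probability at least $1-\alpha$,*
$$R(\hat b)\le(1+\epsilon)K\min_jR(b_j)+\frac{C\sigma^2\ell}{\epsilon\,n_2}.\tag{5.1}$$
*Here $K\le\nu^2\chi(1+\delta)/\delta$. For a single group,*
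$$K\le1+(\chi^2-1)\frac{n_1}{p-n_1}.$$

The remainder contains neither $k$ nor $p$. The errors enter only through $\|u_V\|$, and $\beta$ need not be sparse.

For a single group, $K=1$ if $\Sigma=I$, and $K\to1$ if $p/n\to\infty$. In the latter case $H/p\to0$ even for $k=n_1$. The candidates may then range over the entire LASSO path, down to interpolation.

The proof has two further consequences. First, its pairwise bound (A.6) can be added over several splits. Summing $\Delta_{ij}$ over folds therefore gives the corresponding inequality for a weighted sum of the fold losses. Second, if the $A_g$ were known, one could use $Z=X_V-W$. The proof then applies with $P=I$, for all group sizes. The loss in Theorem 1 is thus the price of not knowing the dependence.

For a single large group, sparsity of the candidates can also be dropped.

**Proposition 2.** *Let $L=1$ and $p\ge2n_1$, and suppose Assumptions 1–3 hold with $k=p$. Put $\varrho^2=\max_j\|X_T(b_j-\beta)\|^2/n_1$. If $C\sqrt{\ell/n_2}\le\epsilon\le1$, then with probability at least $1-\alpha$,*
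$$R(\hat b)\le(1+\epsilon)\min_jR(b_j)+\frac C\epsilon\left\{\frac{\sigma^2\ell}{n_2}+\varrho^2\left(\frac{n_1}p+\frac{n_1\ell}{n_2^2}\right)\right\}.$$

### 5.2 The threshold

Fix $\nu\ge16$ and a sufficiently large constant $K_0$. For given group sizes, consider all models and rules satisfying Assumptions 1–3 in which $u$ is centered Gaussian with covariance eigenvalues in $[1/\nu,\nu]$. Let $r_n$ be the infimum of those $r$ for which some selector $\check b$ satisfies
$$P\{R(\check b)\le K_0\min_jR(b_j)+r\}\ge3/4$$
throughout this class.

**Corollary 1.** *Let $n,p\to\infty$ with $n_2\ge\delta n$, $2\le m\le p$, $k\le p^{1/2-\delta}$ and $k\log^2p=o(\sqrt n)$. Then*
$$r_n\asymp\begin{cases}k\log p/n&\text{if }\max_gd_g\le(1-\delta)n_1,\\[2pt] \log m/n&\text{if }\min_gd_g\ge(1+\delta)n_1.\end{cases}$$

Since $\delta$ is arbitrary, the threshold is at $d_g/n_1=1$.

## 6 Application to the spatial error model

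Let $u=\rho Mu+\varepsilon$, where the $\varepsilon_i$ are IID from a fixed law with mean zero, variance one and finite fourth moment. As in Cai et al. (2019), the absolute row and column sums of $M$ and $(I-\rho M)^{-1}$ are uniformly bounded. We first show that ordinary validation fails (5.1) in this model, for a simple screening rule.

**Proposition 3.** *Suppose Assumptions 1 and 2 hold with $L=1$, $A_1=A$, $\Sigma=I$ and $\beta=0$. Fix $\rho\in(0,1)$. Let $A$ and $M$ have non-negative entries, let the row sums of $M$ be at most one, and let $\sum_{i\in V,j\in T}A_{ij}M_{ij}\ge\delta n$. Let $n,p\to\infty$ with $k\le p^{1-\delta}$ and $k\log p\le n$.*

*Take $b_1=0$, and let $b_2$ keep the $k$ largest entries, in absolute value, of $\gamma X_T'Y_T/n$. For a sufficiently small constant $\gamma>0$, with probability tending to one, ordinary validation chooses $b_2$ and $R(b_2)\ge ck\log p/n$. Here constants may also depend on the error model.*

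If in addition $p\ge(1+\delta)n_1$ and $n_2\ge\delta n$, Theorem 2 gives $R(\hat b)=O_p(1/n)$. Instrumented validation then chooses the truth with probability tending to one.

This failure requires dependence in the covariates, since $A=I$ gives $W=0$. Cai et al. describe their simulated rows as independent, but their tables suggest otherwise. Their OLS false positive counts at $n=800$, in increasing order of $\rho$, are 0.22, 0.47, 1.22, 3.76, 5.44 and 7.46. A normal approximation for 5 percent tests with $A_{ij}=0.5^{|i-j|}$ gives about 0.13, 0.46, 1.16, 3.72, 5.55 and 7.84. This comparison is informal and is not used below.

We now tune the GMLASSO. Let $b_j$ be a minimizer, with at most $n_1$ non-zero entries, of
$$\|(I-\rho_jM_j)(Y_T-X_Tb)\|^2+\lambda_j\|b\|_1,\qquad\lambda_j>0.\tag{6.1}$$
Such a minimizer always exists (Tibshirani, 2013). Each $M_j$ is a proposed weights matrix for the training units. The triples $(M_j,\rho_j,\lambda_j)$ may be computed from the training data. None need be correct, and the errors need not be autoregressive.

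**Corollary 2.** *Suppose Assumptions 1 and 2 hold and $n\to\infty$.*

*(a) Let $L=1$, $p/n\to\infty$ and $n\log(p/n)\log m=o(n_2^2)$. For every fixed $\epsilon>0$, instrumented validation over the fits (6.1) satisfies*
$$R(\hat b)\le(1+\epsilon)\min_jR(b_j)+O_p(\sigma^2\log m/n_2).$$

*(b) Let $\min_gd_g\ge(1+\delta)n_1$, $n_2\ge\delta n$ and $\|u\|^2=O_p(n)$. Let $\beta$ have at most $q$ non-zero entries, where $1\le q\le k$ and $k\log p=o(n)$. Use the unfiltered LASSO fits with penalties $1,2,4,\dots$ up to $n$, each truncated to its $k$ largest entries. Then $R(\hat b)=O_p(q\log p/n)$.*

By part (a), the weights matrix, spatial parameter and penalty can be chosen together. The ratio to the best loss on the list tends to one whenever that loss dominates $\sigma^2\log m/n_2$. Since $n_2=o(n)$ is allowed, the fits can use almost all the data. Part (b) gives the usual LASSO rate with a data-driven penalty and no spatial model.

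## 7 Conclusion

In the Gaussian design studied here, held-out data keep their usual value for comparing sparse fits when the covariates sharing each spatial covariance outnumber the training observations by a fixed factor. A projection then does the work for which locations or weights are normally needed. When the groups are smaller by a fixed factor, no black-box method improves on the order of the ordinary estimation error, in the sparsity range of Theorem 1.

The guarantees concern the training fits, and we make no claim for a refit on the full sample. Gaussianity is used in an essential way, to make $E(X_V\mid X_T)$ linear. Non-Gaussian designs, unknown groups and the window $d_g/n_1\to1$ remain open. So do spatial Durbin designs, in which $X$ and its spatial lag form dependent groups.

## Appendix

We use four standard facts.

**(F1)** Let $w,\tilde w$ be jointly Gaussian centered vectors in $\mathbb R^N$, each with covariance at most $CI$. With probability at least $1-4e^{-t}$,
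$$|w'\tilde w-Ew'\tilde w|\le C'(\sqrt{Nt}+t).$$
This is Lemma 1 of Laurent and Massart (2000), applied to $\|w\pm\tilde w\|^2$.

**(F2)** Let $N\ge N'$. With probability at least $1-2e^{-t^2/2}$, the singular values of an $N\times N'$ standard Gaussian matrix lie within $\sqrt{N'}+t$ of $\sqrt N$ (Davidson and Szarek, 2001, Theorem II.13).

**(F3)** Let $f$ be a function of independent Haar matrices in $SO(d_1),\dots,SO(d_L)$. If it is $1$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics, then
$$P(|f-Ef|\ge t)\le2e^{-(d-2)t^2/24},\qquad d=\min_g d_g$$
(Meckes, 2019, Theorem 5.17).

**(F4)** Let $\mathcal U$ be the union of the subspaces spanned by $\beta$ and $\min(2k,p)$ coordinate vectors. Their unit spheres have $1/4$-nets with at most $e^{CH}$ points in total. On each subspace, or pair of subspaces, the norm of a linear or bilinear map is at most twice its maximum over the nets (Vershynin, 2018, Sections 4.2 and 4.4).

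### Proof of Lemma 1

Put $B_g=A_{g,VT}A_{g,TT}^{-1}$ and $\Xi_g=X_{V,g}-B_gX_{T,g}$. The Gaussian matrices $\Xi_g$ and $X_{T,g}$ are uncorrelated, and hence independent. The row covariance of $\Xi_g$ is
$$D_g=A_{g,VV}-B_gA_{g,TV}=\{(A_g^{-1})_{VV}\}^{-1},$$
whose eigenvalues lie in $[1/\nu,\nu]$. Independence of the groups, together with Assumptions 2 and 3, gives independence from $\mathcal F$. Finally, $X_{T,g}P_g=0$, so $WP=0$. ∎

### Proof of Proposition 1

The matrix $EX_V'X_V/n_2$ has eigenvalues in $[1/\nu,\nu\chi]$. Apply (F1) and the Gaussian tail bound, conditionally on $u$, over the nets in (F4). With probability at least $1-\alpha$, every $h\in\mathcal U$ satisfies
$$c\|h\|^2\le\|X_Vh\|^2/n_2\le C\|h\|^2,\qquad |u_V'X_Vh|/n_2\le C\sigma\|h\|\sqrt{(H+\ell)/n_2}.$$
Put $\tilde h=\tilde b-\beta$ and $h_j=b_j-\beta$. The inequality $\|u_V-X_V\tilde h\|^2\le\|u_V-X_Vh_j\|^2$ gives
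$$c\|\tilde h\|^2\le C\|h_j\|^2+C\sigma(\|\tilde h\|+\|h_j\|)\sqrt{(H+\ell)/n_2}.$$
The arithmetic-geometric mean inequality completes the proof. ∎

### Proof of Theorem 1

We construct two mixtures of models and rules under which the observed data and candidates have asymptotically the same law.

**Step 1: random covariances.** Let $B_1,\dots,B_L,F$ be independent $n_2\times n_1$ matrices with IID $N(0,1/n_1)$ entries. Let $X_T,\Xi,u_T,e$ be independent standard Gaussian arrays, independent of these matrices. Set
$$W_g=B_gX_{T,g},\qquad X_V=W+\Xi,\qquad u_V=Fu_T+e.$$
Given $B_1,\dots,B_L,F$, this is a model with $\Sigma=I$, $A_g=J(B_g)J(B_g)'$ and $\Omega=J(F)J(F)'$, where
$$J(B)=\begin{pmatrix}I&0\\B&I\end{pmatrix},\qquad J(B)^{-1}=J(-B).$$
By (F2) and $\log L=o(n)$, all of $B_1,\dots,B_L,F$ have norm at most 3 with probability tending to one. The eigenvalues of every $A_g$ and of $\Omega$ then lie in $[1/16,16]$.

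From now on, probabilities include the averaging over these matrices. Given $X_T$, the rows of $W$ are IID $N(0,Q)$, where
$$Q=\operatorname{diag}(X_{T,g}'X_{T,g}/n_1)_{g\le L}.$$
By (F2), $cI\preceq Q\preceq CI$ with probability tending to one. This is the only use of $d_g\le(1-\delta)n_1$. We work on this event, which depends only on $X_T$. Define
$$\tilde W=W(I+Q^{-1}),\qquad\Gamma=\begin{pmatrix}X_T\\ \tilde W\end{pmatrix}.$$
Write $\Gamma'\Gamma/n_1=N_0+N_1$, where $N_0=I+(n_2/n_1)(Q+2I+Q^{-1})$. Apply (F1) to the columns of $X_T$, and conditionally to those of $\tilde W$. With probability tending to one,
$$\|N_0\|\le C_0,\qquad\max_{i,j}|(N_1)_{ij}|\le C\sqrt{\log p/n}.\tag{A.1}$$

**Step 2: the two mixtures.** Take $k$ disjoint sets of $a=\lfloor p/k\rfloor$ coordinates. Let $\xi$ have one non-zero entry in each set, with independent uniform positions and independent uniform signs $\pm1$. Let $\pi$ be the law of
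$$b=\sqrt{\theta/n_1}\,\xi,\qquad\theta=\frac{\delta\log p}{4C_0}.$$
Then $\|b\|^2=\theta k/n_1=o(n^{-1/2})$. In both mixtures the candidates are $b_1=0$ and $b_2=b$.

Under $\mathbb P_1$, draw $b\sim\pi$, set $\beta=b$, and use the constant rule $b_2=b$.

Under $\mathbb P_0$, set $\beta=0$. The second rule computes
$$s=\|Y_T\|/\sqrt{n_1},\qquad f=FY_T/s,\qquad z=(Y_T',f')',$$
and
$$\psi_b=\exp(z'\Gamma b-\|\Gamma b\|^2/2),\qquad\bar\psi=\int\psi_b\,d\pi(b).$$
It then draws $b$ from the law $(\psi_b/\bar\psi)\,d\pi(b)$. For fixed $B_1,\dots,B_L,F$, this rule uses only the training data and independent randomness.

Under $\mathbb P_0$, the vector $z$ is $N(0,I_n)$ and independent of $(X_T,W,\Xi,e)$. Also $Y_V=sf+e$.

We compare these mixtures through an auxiliary law $\mathbb P_2$. Draw $(X_T,W,\Xi,e)$ as above, and independently draw $b\sim\pi$. Then draw $z=(Y_T',f')'\sim N(\Gamma b,I_n)$, and set $Y_V=sf+e$ with $s=\|Y_T\|/\sqrt{n_1}$.

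**Step 3: $\mathbb P_2$ is close to $\mathbb P_1$.** Under both laws, $Y_T-X_Tb$ is standard Gaussian and independent of $(b,X_T,W,\Xi)$. Put $v=1+\|Y_T-X_Tb\|^2/n_1$.

Under $\mathbb P_1$, given $(b,X_T,Y_T)$, the validation rows $(x_i,y_i)$ are IID centered Gaussian with
$$\operatorname{Cov}(x_i)=Q+I,\qquad\operatorname{Cov}(x_i,y_i)=(Q+I)b,\qquad\operatorname{Var}(y_i)=b'(Q+I)b+v.$$
The same three moments result if we keep $X_V=W+\Xi$ and instead draw
$$Y_V\mid(b,X_T,Y_T,W,\Xi)\sim N\big(\tilde Wb,\ \{v-b'(I+Q^{-1})b\}I\big).\tag{A.2}$$
Indeed, $Q(I+Q^{-1})=Q+I$ and $(I+Q^{-1})Q(I+Q^{-1})=Q+2I+Q^{-1}$. The variance in (A.2) exceeds $1/2$ for large $n$. Thus (A.2) generates the $\mathbb P_1$ law of $(X,Y,b)$.

Under $\mathbb P_2$, the conditional law corresponding to (A.2) is $N(s\tilde Wb,(1+s^2)I)$. We have
$$|s-1|\,\|\tilde Wb\|=O_p(\|b\|),\qquad 1+s^2-v=O_p(\|b\|^2+\|b\|/\sqrt n).$$
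By Pinsker's inequality, the total variation distance between $N(\mu,tI_{n_2})$ and $N(\tilde\mu,\tilde tI_{n_2})$ is at most $C(\|\mu-\tilde\mu\|+\sqrt{n_2}|t-\tilde t|)$ when $t,\tilde t\ge1/2$. The conditional distance is therefore
$$O_p(\|b\|+\sqrt n\|b\|^2)=o_p(1).$$
It is bounded by one, so the distance between the two laws of $(X,Y,b)$ tends to zero.

**Step 4: $\mathbb P_2$ is close to $\mathbb P_0$.** Given $(X_T,W,\Xi,e)$, the densities of $(b,z)$ with respect to $\pi\otimes N(0,I_n)$ are $\psi_b$ under $\mathbb P_2$ and $\psi_b/\bar\psi$ under $\mathbb P_0$. The distance is thus at most $E_0|\bar\psi-1|/2$.

Fix a design satisfying (A.1). For $\|y\|_\infty\le1$ and $t\ge0$, we have $\cosh(ty_j)-1\le e^ty_j^2$. Independence across the $k$ sets gives
$$E\exp(ty'\xi)\le\exp(e^t\|y\|^2/a).\tag{A.3}$$
Call $\xi$ *good* if
$$\|N_0\xi\|_\infty\le2C_0,\qquad\|N_1\xi\|_\infty\le C\sqrt{k/n}\,\log p.$$
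Apply (A.3), with $t=\log a$, to the rows of $\pm N_0/C_0$. By Markov's inequality, the first condition fails with probability at most $2ep/a^2=O(k^2/p)$. By Hoeffding's inequality for the signs and (A.1), the second fails with probability $o(1)$.

For good $\tilde\xi$, apply (A.3) with $y=N_0\tilde\xi/(2C_0)$ and $t=4C_0\theta$. This gives
$$E_\xi\exp(2\theta\,\xi'N_0\tilde\xi)\le\exp(p^\delta k/a)\le\exp(2p^{-\delta}).$$
Averaging over the signs also gives
$$E_\xi\exp(2\theta\,\xi'N_1\tilde\xi)\le\exp(2\theta^2k\|N_1\tilde\xi\|_\infty^2)\le\exp(Ck^2\log^4p/n).$$
Both bounds tend to one.

Let $\psi^*$ be the part of $\bar\psi$ contributed by good vectors. Its mean is $1-o(1)$. Moreover,
$$E_0\psi_b\psi_{\tilde b}=\exp\{\theta\,\xi'(N_0+N_1)\tilde\xi\}.$$
The Cauchy–Schwarz inequality and the last two bounds give $E_0(\psi^*)^2\le1+o(1)$. Hence $E_0|\psi^*-1|\to0$. The remainder $\bar\psi-\psi^*$ is non-negative with mean $o(1)$. So $E_0|\bar\psi-1|\to0$, uniformly over designs satisfying (A.1).

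**Step 5: conclusion.** By Steps 3 and 4, the laws of $(X,Y,b_1,b_2)$ under $\mathbb P_0$ and $\mathbb P_1$ are at distance $o(1)$. Let $\mathcal E=\{\|\hat\beta\|\ge\|b\|/2\}$. Then
$$\mathbb P_0(\mathcal E)+\mathbb P_1(\mathcal E^c)\ge1-o(1).$$
Each of these events, under its own law, implies $R(\hat\beta)\ge\|b\|^2/4=\theta k/(4n_1)$. One mixture therefore incurs this loss with probability at least $1/2-o(1)$. Its components violating the eigenvalue bounds have total weight $o(1)$, so some admissible component does the same. ∎

### Proof of Theorem 2

**Step 1: the mean of the projection.** Write $\bar P_g=EP_g$ and $a=n_1/d_g$. The row space of $X_{T,g}$ is the image under $\Sigma_g^{1/2}$ of a uniformly distributed subspace of dimension $n_1$. Its law does not involve $A_g$. Thus we may write
$$I-P_g=\Sigma_g^{1/2}U(U'\Sigma_gU)^{-1}U'\Sigma_g^{1/2},\tag{A.4}$$
where $U$ consists of the first $n_1$ columns of a Haar matrix in $SO(d_g)$.

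Since $I\preceq U'\Sigma_gU\preceq\chi I$ and $EUU'=aI$, the eigenvalues of $I-\bar P_g$ lie in $[a/\chi,a\chi]$. The null space of $X_{T,g}$ is the image of a uniform subspace under $\Sigma_g^{-1/2}$. The same argument with $\chi\Sigma_g^{-1}$ gives $\bar P_g\succeq(1-a)I/\chi$. Hence the condition number of $\bar P_g$ is at most
$$1+\frac{a(\chi-1/\chi)}{(1-a)/\chi}=1+(\chi^2-1)\frac{n_1}{d_g-n_1}.$$

The law of $X_{T,g}$ is invariant under right multiplication by the reflection in any eigenspace of $\Sigma_g$. Therefore $\bar P_g$ commutes with these reflections, and so with $\Sigma_g$.

Put $\tau_g=\operatorname{tr}(D_g)/n_2\in[1/\nu,\nu]$, and define
$$\Lambda=\operatorname{diag}(\tau_g\Sigma_g),\qquad\Theta=\operatorname{diag}(\tau_g\bar P_g),\qquad S=(EP)\Lambda=\Theta\Sigma.$$
The matrix $S$ is symmetric, and
$$cI\preceq\lambda_{\min}(\Theta)\Sigma\preceq S\preceq\lambda_{\max}(\Theta)\Sigma.$$
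Let $K$ be the condition number of $\Theta$. The preceding estimates give both bounds on $K$ in the theorem.

**Step 2: bounds on the training design.** All factors in (A.4) are bounded and Lipschitz in $U$. For fixed unit vectors $x,y$, the function $x'P\Lambda y$ is therefore $C$-Lipschitz in the Haar matrices. Its mean is $x'Sy$.

For fixed unit $y$, the vector $Wy$ is Gaussian with covariance
$$\sum_g(y_g'\Sigma_gy_g)(A_{g,VV}-D_g)\preceq\nu\chi I.$$
We may assume $\eta\le1$, so $\ell\le n_2$. By (F1), (F3) and (F4), with probability at least $1-\alpha/2$, all $x,y\in\mathcal U$ satisfy
$$|x'P\Lambda y-x'Sy|\le C\sqrt{\frac{H+\ell}d}\,\|x\|\|y\|,\qquad\|Wy\|\le C\sqrt{n_2+H}\,\|y\|.$$

**Step 3: bounds conditional on training.** For a pair $(i,j)$, put $x=b_j-b_i$ and $y=b_i+b_j-2\beta$. Both lie in $\mathcal U$ and are $\mathcal F$-measurable. By Lemma 1,
$$n_2\Delta_{ij}=(\Xi Px)'(2u_V-Wy)-(\Xi Px)'(\Xi y).$$
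Given $\mathcal F$, the first term is centered Gaussian with variance at most $\nu\chi\|x\|^2\|2u_V-Wy\|^2$. The second inner product has conditional mean $n_2x'P\Lambda y$, and (F1) applies to it.

A union bound over the $m^2$ pairs shows that, with probability at least $1-\alpha/2$, every pair satisfies
$$|\Delta_{ij}+x'P\Lambda y|\le\frac{C\sqrt\ell}{n_2}\|x\|\big(\|u_V\|+\|Wy\|\big)+C\sqrt{\frac\ell{n_2}}\,\|x\|\|y\|.\tag{A.5}$$

**Step 4: selection.** Put $R_j^S=(b_j-\beta)'S(b_j-\beta)$. Symmetry of $S$ gives $-x'Sy=R_i^S-R_j^S$. Also $\|x\|^2+\|y\|^2\le C(R_i^S+R_j^S)$. By Steps 2 and 3,
$$|\Delta_{ij}-(R_i^S-R_j^S)|\le C\eta(R_i^S+R_j^S)+C\sigma\sqrt{\ell(R_i^S+R_j^S)/n_2}.$$
Let $\epsilon_1=\epsilon/5$. If the constant in the condition $C\eta\le\epsilon$ is large enough, then
$$|\Delta_{ij}-(R_i^S-R_j^S)|\le\epsilon_1(R_i^S+R_j^S)+\zeta,\qquad\zeta=\frac{C\sigma^2\ell}{\epsilon n_2}.\tag{A.6}$$

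Let $*$ be an index minimizing $R_j^S$. By (3.1) and (A.6),
$$(1-\epsilon_1)R^S_{\hat\imath}-(1+\epsilon_1)R^S_*-\zeta\ \le\ \Delta_{\hat\imath*}\ \le\ \max_j\Delta_{*j}\ \le\ 2\epsilon_1R^S_*+\zeta.$$
Since $(1+3\epsilon_1)/(1-\epsilon_1)\le1+\epsilon$, we obtain $R^S_{\hat\imath}\le(1+\epsilon)R^S_*+3\zeta$. The comparison of $S$ with $\Sigma$ in Step 1 gives (5.1). ∎

### Proof of Proposition 2

Inequality (A.5) does not use sparsity. By (F2), the smallest of the $n_1$ singular values of $X_T$ is at least $c\sqrt p$, except with probability $2e^{-cp}$. This is at most $\alpha/2$, because the hypothesis makes $\ell$ a small multiple of $n_2\le p$. Hence
$$\|(I-P)x\|\le C\|X_Tx\|/\sqrt p\le C\varrho\sqrt{n_1/p},\qquad\|Wy\|\le\nu^2\|X_Ty\|\le C\varrho\sqrt{n_1}.$$
Now take $S=\Lambda=\tau_1\Sigma$. These bounds and (A.5) give (A.6), with $\zeta$ equal to a constant times the stated remainder. Step 4 above completes the proof. ∎

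### Proof of Corollary 1

In this class $\sigma^2\le C$ with probability tending to one, uniformly. For small groups, Proposition 1 gives the upper bound. Theorem 1 gives the lower bound, with candidates repeated if $m>2$.

For large groups, $\eta\to0$ at fixed $\alpha$, so Theorem 2 gives the upper bound. For the lower bound, take all covariances to be identity matrices. Let $b_j$ be $\mu$ times the $j$th coordinate vector, with $n\mu^2=(\log m)/10$, and let $\beta$ be one of the $b_j$. The Kullback–Leibler divergence between any two of these models is $n\mu^2$. By Fano's inequality for $m\ge3$, and Pinsker's for $m=2$, every selector errs with probability greater than $1/4$ in some model. An error costs $2\mu^2$. ∎

### Proof of Proposition 3

The covariance $\Omega$ of $u$ has eigenvalues bounded above and away from zero. The Neumann series gives $\Omega\ge\rho M$ entrywise, so $E(u_V'A_{VT}u_T)\ge\rho\delta n$. Quadratic forms in $\varepsilon$ with bounded operator norm have variance $O(n)$. With probability tending to one, therefore,
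$$\|u\|^2\le Cn,\qquad v:=u_T'A_{TT}u_T\asymp n,\qquad\kappa:=u_V'A_{VT}u_T/v\ge c.$$

Condition on such a $u$. Then $z=X_T'Y_T\sim N(0,vI)$. Moreover, $X_V'u_V=\kappa z+w$, where $w$ is centered Gaussian, independent of $z$, with covariance at most $CnI$.

The number of $j$ with $z_j^2>\delta v\log p$ is binomial with mean $p^{1-\delta/2-o(1)}$. It exceeds $k$ with probability tending to one, and then $\|b_2\|^2\ge c\gamma^2k\log p/n$.

By (F1) and (F4), $\|X_Vb_2\|^2\le Cn\|b_2\|^2$ with probability tending to one. The vector $b_2$ is a function of $z$, and $z'b_2=n\|b_2\|^2/\gamma$. Hence
$$\|Y_V-X_Vb_2\|^2-\|Y_V\|^2\le(C-2\kappa/\gamma)\,n\|b_2\|^2+O_p(\sqrt n\|b_2\|).$$
Since $n\|b_2\|^2\to\infty$ in probability, this is negative with probability tending to one when $\gamma$ is small. ∎

### Proof of Corollary 2

For (a), take $k=n_1$. The hypotheses give $K\to1$ and, for each fixed $\alpha$, $\eta\to0$. Apply Theorem 2.

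For (b), again $\eta\to0$. By (F1) and (F4), for every fixed $C'$, the eigenvalues of $X_T'X_T/n_1$ restricted to any $C'q$ coordinates lie in $[c,C]$ with probability tending to one. For large $C'$ this implies the restricted eigenvalue condition. It follows that the LASSO satisfies
$$\|b-\beta\|^2\le Cq\lambda^2/n^2\quad\text{whenever}\quad\lambda\ge4\|X_T'u_T\|_\infty$$
(Bickel, Ritov and Tsybakov, 2009, Lemma 4.1 and the proof of Theorem 7.2).

Conditioning on $u$ gives $\|X_T'u_T\|_\infty=O_p(\sqrt{n\log p})$. The smallest admissible penalty on the grid thus has loss $O_p(q\log p/n)$. Truncation gives a nearest $k$-sparse vector, so it at most doubles the distance to $\beta$. Since $\log m=O(\log p)$, Theorem 2 gives the result. ∎
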